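# Minimax rates for asynchronous functional linear regression with trajectory-dependent visit times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In imaging cohorts, scans and clinical scores are taken at different times, and these times may depend on the course of the disease. We study the asynchronous functional linear model with fixed numbers $M$ of scans and $L$ of responses per subject. Visit times may depend on the whole covariate trajectory, and errors have conditional mean zero. Let $r$ be the temporal smoothness of the covariate, uniformly over standardized directions. Let $\kappa$ be the smoothness of the conditional visit density and $k\ge1$ the effective smoothness of the slope. Under moment and positivity conditions, if $\kappa>0$ and $M\ge2$, the minimax rate in prediction norm is $n^{-1/(2+1/k+1/q)}$ with $q=\kappa+\min(r,1)$. Neither further visits nor covariate smoothness beyond one derivative then improves the rate. If $\kappa=0$ and $r\ge M+L-1$, the rate is $(n\log^{M+L-2}n)^{-k/(3k+1)}$, so each additional visit is worth exactly one logarithm in sample size. We obtain the minimax separation rates in the same settings. A nonzero slope is polynomially harder to test than a zero slope.

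**KEYWORDS**

asynchronous longitudinal functional data, informative visit times, minimax lower bound, reproducing kernel Hilbert space, separation rate

## 1 | INTRODUCTION

Li et al. (2023) regressed a cognitive score on regional brain volume curves from the Alzheimer's Disease Neuroimaging Initiative. Each subject had at most 6 scans and at most 13 scores, taken on different dates. Their theory treats these dates as independent of the brain measurements, which fails if atrophy affects when a subject attends. With synchronous data, such dependence is selection on the covariate and does not bias least squares. With asynchronous data, the covariate at the response time is never seen, and selection on it can imitate a change of slope.

We ask what accuracy is possible when the dependence is not modeled. The regression model is

$$Y(t)=\int_0^1X(t,u)\beta(u)\,du+\epsilon(t),\qquad t\in[0,1],\tag{1}$$

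where $\beta$ lies in a reproducing kernel Hilbert space (RKHS). For each of $n$ independent and identically distributed subjects we observe the schedule $\mathbf T=(S_1,\dots,S_M,T_1,\dots,T_L)$, the scans $X(S_j,\cdot)$ and the responses $Y(T_l)$. The labels do not indicate chronological order.

For scalar covariates, Cao et al. (2015) introduced kernel weighting of mismatched pairs, with rate $n^{-2/5}$. Cao et al. (2016) studied a weighted form of last observation carried forward, and Chang et al. (2023) obtained root-$n$ estimators by functional calibration. Sun et al. (2021) allowed the observation process to depend on the covariate, and theirs is the closest earlier treatment of our sampling problem. We know of no minimax lower bound for asynchronous regression under such dependence.

Without a time index, the functional linear model has minimax estimation rate $n^{-k/(2k+1)}$ (Cai & Yuan, 2012) and separation rate $n^{-2k/(4k+1)}$ (Hilgert et al., 2013). Yan and Yao (2026) treat discretely observed curves. For model (1) with independent visits, Li et al. (2023) give the upper bounds $n^{-4k/(10k+5)}$ for estimation and $n^{-2k/(6k+1)}$ for testing. They assume a twice differentiable visit intensity and covariance.

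We make four contributions, all under Assumptions 1–4 below.

First, we find the minimax estimation rate for $\kappa>0$, provided $M\ge2$ or $\kappa\le r$. At $(r,\kappa)=(1,2)$ with two scans it is $n^{-3k/(7k+3)}$. This is faster than the rate of Li et al. (2023) and needs no independence, although our condition on the covariate is stronger than theirs. The lower bound shows that the rate does not improve with any fixed number of visits, even for polynomial trajectories.

Second, when no smoothness of the visit density is assumed and $r\ge M+L-1$, we determine the exact power of the logarithm in the rate.

Third, we find the separation rates in these settings. Li et al. (2023) reduce a general null hypothesis to the zero slope. With trajectory-dependent visits the two problems have different exponents.

Finally, for $\kappa>0$, the lower bounds persist when the schedule depends, in an unrestricted measurable way, only on a recorded baseline scan.

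Section 2 constructs the estimators, Section 3 gives the estimation rates, and Section 4 treats testing. Section 5 lists the remaining cases. Proofs are in the Supporting Information that follows the references.

## 2 | RKHS-BASED ESTIMATION

### 2.1 | RKHS

Let $\mathcal H$ be the Sobolev space $H^m[0,1]$, $m\ge1$, with reproducing kernel $D$. Fix a continuous covariance kernel $\Gamma$. For $f,g\in\mathcal H$ write

$$V(f,g)=\iint\Gamma(u,v)f(u)g(v)\,du\,dv,\qquad \|f\|_V^2=V(f,f),\qquad x_f(t)=\int X(t,u)f(u)\,du.$$

Our procedures do not use $\Gamma$. The norm of $L^a(P)$ is denoted by $\|\cdot\|_a$.

For $a>0$, put $j=\lceil a\rceil-1$. The $C^a(E)$ norm of a function with values in a Banach space $E$ is the maximum of the sup norms of its derivatives of order at most $j$ and the $(a-j)$-Hölder constants of those of order $j$. Thus $C^1$ means bounded and Lipschitz. The $C^0$ norm is the sup norm, with no continuity required.

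### 2.2 | Estimation

Let $r>0$ and $\kappa\ge0$ be the smoothness indices of Assumptions 2 and 3. Put

$$H=\min(r,1),\qquad q=H+\kappa,\qquad N=M+L-1.$$

We distinguish two cases and define a function $p$ in each.

- **Case A:** $\kappa>0$ or $r\le1$. Here $p(d)=d^{1/q}$.
- **Case B:** $\kappa=0$ and $r\ge N$. Here $p(d)=d\log^{N-1}(1/d)$.

One may think of $p(d)$ as the fraction of subjects who are usable when a bias of order $d$ is tolerated.

Each subject supplies a weight $\omega=\omega(\mathbf T)$, a covariate $\tilde X$ and a response $\tilde Y$. The constructions use a small constant $b_0>0$.

In Case A, let $b=d^{1/q}$ and $K_b(z)=K(z/b)/b$. The kernel $K$ is bounded and supported in $[-1,1]$, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for $1\le j\le\lceil\kappa\rceil$. For $\kappa\le1$ we take the Epanechnikov kernel. Let $w$ be a smooth probability density supported in a closed subinterval of $(0,1)$ of length $b_0$. Set $\tilde Y=Y(T_1)$ and use either of the following:

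$$\omega=w(S_1)K_b(T_1-S_1),\qquad\tilde X=X(S_1,\cdot),\qquad\text{if }\kappa\le r;\tag{2}$$

$$\omega=w(S_1)w(S_2)K_b(T_1-S_2),\qquad\tilde X=X(S_2,\cdot),\qquad\text{if }M\ge2.\tag{3}$$

In Case B, list the visits other than $T_1$ as $U_1=S_1,U_2,\dots,U_N$, and put $\tau_j=U_j-T_1$. Let $\mathcal G$ be the set of schedules satisfying

$$T_1\le\tfrac12,\qquad0<\tau_j\le b_0\tau_{j+1}\ \ (j<N),\qquad0<\tau_N\le\tfrac12,\qquad\prod_j\tau_j\le d.$$

With the Lagrange weights $\ell_j=\prod_{i\ne j}\tau_i/(\tau_i-\tau_j)$, set

$$\omega=\frac{1_{\mathcal G}}{\operatorname{vol}(\mathcal G)},\qquad\tilde X=\sum_{U_j\text{ a scan time}}\ell_jX(U_j,\cdot),\qquad\tilde Y=Y(T_1)-\sum_{U_j\text{ a response time}}\ell_jY(U_j).\tag{4}$$

Write $\tilde x_g=\int\tilde Xg$. Indexing subjects by $i$, define

$$R_i(f;g)=\omega_i\,x_{f,i}(S_{i1})\,(\tilde Y_i-\tilde x_{g,i}).$$

The estimator $\hat\beta$ solves

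$$\frac1n\sum_{i=1}^nR_i(f;\hat\beta)=\lambda\langle f,\hat\beta\rangle_{\mathcal H}\qquad\text{for all }f\in\mathcal H.\tag{5}$$

With (2), this is the estimator of Li et al. (2023) restricted to one pair per subject, with a taper and the full Sobolev norm as penalty. With (3), the first scan is an instrument for the second. This use of replicates is classical in measurement error models (Carroll et al., 2006).

Equation (5) is a finite linear system. Put $Z_i=\int D(u,\cdot)X_i(S_{i1},u)\,du$, $\Omega=\operatorname{diag}(\omega_i)$ and $\mathbf G=(\int\tilde X_iZ_{i'})_{i,i'}$. Since $x_{f,i}(S_{i1})=\langle Z_i,f\rangle_{\mathcal H}$, the solutions of (5) are exactly

$$\hat\beta=\sum_ic_iZ_i,\qquad(\Omega\mathbf G+n\lambda I)\mathbf c=\Omega\tilde{\mathbf Y}.\tag{6}$$

If the matrix is singular, we set $\hat\beta=0$.

## 3 | ASYMPTOTIC PROPERTIES

Fix $\Lambda\ge2$. All processes are taken to be jointly measurable.

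**Assumption 1.** The space $\mathcal H$ has an orthogonal basis $\{\varphi_\nu\}$ that is orthonormal for $V$, and $\|\varphi_\nu\|_{\mathcal H}^2\asymp\nu^{2k}$ for some $k\ge1$.

**Assumption 2.** For every $f\in\mathcal H$, $\|x_f\|_{C^r(L^8)}\le\Lambda\|f\|_V$ and $\inf_t\|x_f(t)\|_2\ge\|f\|_V/\Lambda$.

**Assumption 3.** Given the process $X$, the schedule has a density $\rho$ on $[0,1]^{M+L}$. This random density satisfies $\|\rho\|_{C^\kappa(L^2)}\le\Lambda$ and $\sup_{\mathbf t}\|1/\rho(\mathbf t)\|_2\le\Lambda$.

**Assumption 4.** For each $l$, $E\{\epsilon(T_l)\mid X,\mathbf T\}=0$ and $E\{\epsilon(T_l)^2\mid X,\mathbf T\}\le\Lambda$.

Assumption 1 is the usual simultaneous diagonalization (Yuan & Cai, 2010), and it is in force throughout.

Assumption 2 makes $\|\cdot\|_V$ equivalent to the prediction norm. It asks for temporal smoothness uniformly over standardized directions, which Li et al. (2023) do not, so their model class and ours are not nested. For large enough $\Lambda$, a centered Gaussian process with covariance $c(s,t)\Gamma(u,v)$ and $c(t,t)=1$ satisfies it with $r=1$ if $c$ is twice continuously differentiable. It satisfies it with $r=1/2$ if $c(s,t)=e^{-|t-s|}$, the correlation in their simulations.

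For these Gaussian examples, visits drawn independently from a density proportional to $\exp\{x_g(t)\}$ satisfy Assumption 3 with $\kappa=r$. Assumption 4 permits arbitrary correlation of the errors within a subject.

Let $\mathcal P$ be the set of models (1) with $\|\beta\|_{\mathcal H}\le1$ that satisfy Assumptions 2–4. Define

$$\delta_n=\begin{cases}n^{-1/(2+1/k+1/q)}&\text{in Case A},\\(n\log^{M+L-2}n)^{-k/(3k+1)}&\text{in Case B}.\end{cases}$$

**Theorem 1.** *Consider Case A with $M\ge2$ or $\kappa\le r$, or consider Case B. Take $d=\delta_n$, $\lambda=\delta_n^2$ and a sufficiently small constant $b_0$. Then*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(\|\hat\beta-\beta\|_V>C\delta_n)=0.$$

**Theorem 2.** *In Cases A and B, for all fixed $M,L\ge1$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\inf_{\tilde\beta}\sup_{P\in\mathcal P}P(\|\tilde\beta-\beta\|_V\ge c\delta_n)\ge\frac18,$$

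*where the infimum is over all estimators. For any $\gamma_0>0$, the bound also holds, with $c$ depending on $\gamma_0$, on the subclass where*

1. *the schedule is marginally uniform;*
2. *$\|\rho-1\|_{C^\kappa(L^2)}\le\gamma_0$;*
3. *if $r>1$, every trajectory is a polynomial in $t$ of degree at most $M+L-1$.*

The smoothness indices of the trajectory and of the visit density add, as nuisance smoothness indices do in missing data problems (Robins et al., 2009). Here, however, the contribution of the trajectory stops at one derivative.

To prove Theorem 2, we bend each trajectory by a function that vanishes at every scan time. At the response times the bend cancels a change in the slope. It can be absorbed into the visit density, except on a set of schedules of volume $O(p(d))$. The joint law of the visit times and scans is then exactly that of a model with independent visits, so these data cannot reveal the dependence.

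## 4 | HYPOTHESIS TESTING

Fix $\beta_0$ with $\|\beta_0\|_{\mathcal H}<1$, and consider $H_0:\beta=\beta_0$. Let $n_1=\lfloor n/2\rfloor$ and

$$\langle f,g\rangle_n=\frac1{n_1}\sum_{i\le n_1}x_{f,i}(S_{i1})\,x_{g,i}(S_{i1})+\lambda\langle f,g\rangle_{\mathcal H}.$$

For $i>n_1$, let $g_i\in\mathcal H$ represent the functional $R_i(\cdot\,;\beta_0)$ in this inner product. Our statistic $Q_n$ is the average of $\langle g_i,g_{i'}\rangle_n$ over distinct $i,i'>n_1$.

The *risk at separation $x$* of a test is its largest type I error over $\mathcal P$, plus its largest type II error over models in $\mathcal P$ with $\|\beta-\beta_0\|_V\ge x$. Define

$$\eta_n=\begin{cases}n^{-2k/(4k+1)}&\text{if }\beta_0=0,\\n^{-1/\{2+1/(2k)+1/q\}}&\text{if }\beta_0\ne0,\text{ in Case A},\\(n\log^{M+L-2}n)^{-2k/(6k+1)}&\text{if }\beta_0\ne0,\text{ in Case B}.\end{cases}$$

**Theorem 3.** *Let $\alpha\in(0,1)$.*

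*(i) In the settings of Theorem 1, take $\lambda=\eta_n^2$. Take $d=\eta_n$ if $\beta_0\ne0$, and let $d$ be a sufficiently small constant if $\beta_0=0$. There are $C_1,C_2$ such that, for large $n$, the test rejecting when $Q_n>C_1\lambda$ has risk at most $\alpha$ at separation $C_2\eta_n$.*

*(ii) In Cases A and B, there is $c>0$ such that, for large $n$, every test has risk at least $1-\alpha$ at separation $c\eta_n$.*

With synchronous data, one reduces to $\beta_0=0$ by subtracting $x_{\beta_0}(T_l)$ from the response. That quantity is unobserved here, and Theorem 3 shows that no substitute recovers the rate. Table 1 gives some special cases.

**TABLE 1** Minimax rates. For $\beta_0=0$, the separation rate is $n^{-2k/(4k+1)}$ in every row.

| Setting | Estimation | Testing $\beta_0\ne0$ |
|---|---|---|
| $\kappa=2,\ r\ge1,\ M\ge2$ | $n^{-3k/(7k+3)}$ | $n^{-6k/(14k+3)}$ |
| $\kappa=1,\ r\ge1$ | $n^{-2k/(5k+2)}$ | $n^{-2k/(5k+1)}$ |
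| $\kappa=r=1/2$ | $n^{-k/(3k+1)}$ | $n^{-2k/(6k+1)}$ |
| $\kappa=0,\ r\ge3,\ M=L=2$ | $(n\log^2n)^{-k/(3k+1)}$ | $(n\log^2n)^{-2k/(6k+1)}$ |

The next theorem shows that the lower bounds in Case A do not need the schedule to depend on anything unrecorded.

**Theorem 4.** *In Case A, suppose that the baseline scan $X(0,\cdot)$ is also observed. Restrict $\mathcal P$ to models in which $\rho$ is a measurable function of $X(0,\cdot)$. Then the displayed bound of Theorem 2 and the bound of Theorem 3(ii) remain valid.*

The last step of its proof follows the idea of Robins and Ritov (1997) that an ignorable but arbitrarily complicated selection mechanism cannot be learned.

## 5 | DISCUSSION

Two parameter ranges are not fully resolved. If $\kappa=0$ and $1<r<M+L-1$, the model class lies between those for $r=M+L-1$ and $r=1$. Our theorems then give the power of $n$ but not that of the logarithm. If $M=1$ and $\kappa>r$, our lower bounds hold, but we give no matching upper bounds.

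The procedures are designed to attain the rates, and their tuning uses $k$, $r$, $\kappa$ and $\Lambda$. We have not studied adaptation or finite-sample performance. The lower bounds rely on dependence between visits and trajectories. They do not rule out faster rates when independence, or a parametric visit model, is known to hold.

## SUPPORTING INFORMATION

Constants $c,C>0$ may change between lines. They do not depend on $n$, on $d$ or on the member of $\mathcal P$. A generic schedule is $\mathbf t=(s_1,\dots,s_M,t_1,\dots,t_L)$. We repeatedly use

$$EF(X,\mathbf T)=\int E\{F(X,\mathbf t)\rho(\mathbf t)\}\,d\mathbf t.\tag{S1}$$

### S1 | Properties of the weights

Let $\tilde y_g$ be obtained from $\tilde Y$ by replacing each $Y(T_l)$ with $x_g(T_l)$. Define

$$A(f,g)=E\{\omega\,x_f(S_1)\,\tilde x_g\},\qquad B(f,g)=E\{\omega\,x_f(S_1)(\tilde y_g-\tilde x_g)\}.$$

**Lemma 1.** *For each of (2)–(4), with $b_0$ small and fixed, and for all small $d$,*

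$$\int\omega^2\,d\mathbf t\le\frac C{p(d)},\qquad A(f,f)\ge c\|f\|_V^2,\qquad|B(f,g)|\le Cd\,\|f\|_V\|g\|_V.$$

*Proof.* Take $\|f\|_V=\|g\|_V=1$. For small $d$ we have $\int\omega=1$.

*The first bound.* For (2) and (3), $\int\omega^2\le C/b=C/p(d)$. For (4) we need $\operatorname{vol}(\mathcal G)\ge cp(d)$, which is immediate if $N=1$.

If $N\ge2$, restrict to $\tau_2\ge d^{1/(2N)}$. For small $d$ we then have $d/\prod_{j\ge2}\tau_j\le d^{1/2}\le b_0\tau_2$. So $\tau_1$ ranges over all of $(0,d/\prod_{j\ge2}\tau_j]$, and

$$\operatorname{vol}(\mathcal G)\ge\frac d2\int\prod_{j\ge2}\frac{d\tau_j}{\tau_j}\ge cd\log^{N-1}(1/d).$$

The last step holds because, in logarithmic coordinates, the domain is a simplex with side of order $\log(1/d)$.

*The second bound.* By the Cauchy–Schwarz inequality,

$$E\{x_f(s)^2\rho(\mathbf t)\}\ge\frac{\|x_f(s)\|_2^4}{E\{x_f(s)^2/\rho(\mathbf t)\}}\ge\Lambda^{-7}.\tag{S2}$$

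On $\mathcal G$ we have $\ell_1=1+O(b_0)$ and $\ell_j=O(b_0)$ for $j\ge2$. Hence, in all three constructions, $\|\tilde x_f-x_f(s_1)\|_8\le Cb_0^H$ for each fixed $\mathbf t$ in the support of $\omega$. For small $b_0$ this gives

$$E\{x_f(s_1)\,\tilde x_f\,\rho(\mathbf t)\}\ge\Lambda^{-7}/2.$$

If $\omega\ge0$, integration proves the claim. Otherwise $\kappa>1$ and the construction is (2) or (3). The last expectation then depends on $t_1$ only through $\rho$, so its lower bound holds for every $t_1$, and it is Lipschitz in $t_1$. Replace $t_1$ by the scan time matched to it, at a cost $O(b)$, and integrate out $K_b$. The remaining weight is a probability density, and the claim follows.

*The third bound, Case B.* For fixed $\mathbf t\in\mathcal G$, the difference $\tilde y_g-\tilde x_g$ is the error at $t_1$ of Lagrange interpolation of $x_g$ at the other $N$ times. The $(N-1)$th derivative of $x_g$ is Lipschitz in $L^8$. The usual remainder bound, applied to each continuous linear functional on $L^8$, gives

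$$\|\tilde y_g-\tilde x_g\|_8\le C\prod_j\tau_j\le Cd.$$

Now apply (S1) and Hölder's inequality.

*The third bound, Case A.* Fix all times except the matched scan and response times $(s,t)$. Put $\mu=x_g$ and

$$G(s,t)=w(s)\,x_f(s_1)\,\rho(\mathbf t).$$

In (2) we have $s_1=s$ and $\kappa\le r$, while in (3) $s_1$ is fixed. In both cases $\|G\|_{C^\kappa(L^{8/5})}\le C$. It suffices to bound

$$I=\iint K_b(t-s)\,E[\{\mu(t)-\mu(s)\}G(s,t)]\,ds\,dt.$$

Let $\mu_1(s)=b^{-1}\int_s^{s+b}\mu$ and $\mu_2=\mu-\mu_1$. Then $\|\mu_1'(s)\|_8\le\Lambda b^{H-1}$ and $\|\mu_2(s)\|_8\le\Lambda b^H$. Write $\mu_1(s+z)-\mu_1(s)=z\int_0^1\mu_1'(s+yz)\,dy$ and change variables to get

$$\begin{aligned}I={}&\int E\Big[\mu_1'(v)\int_0^1\!\!\int zK_b(z)\,G(v-yz,\,v+(1-y)z)\,dz\,dy\Big]dv\\&+\int E\Big[\mu_2(v)\int K_b(z)\{G(v-z,v)-G(v,v+z)\}\,dz\Big]dv.\end{aligned}$$

For small $b$, the taper keeps all relevant arguments inside $(0,1)$.

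If $\kappa>0$, expand the terms involving $G$ in $z$ to order $\lceil\kappa\rceil-1$. In the first line, the moment conditions on $K$ remove the whole Taylor polynomial. In the second, the constant term is zero and the other terms are removed. The inner integrals therefore have $L^{8/5}$ norms $O(b^{1+\kappa})$ and $O(b^\kappa)$, respectively. For $\kappa=0$ these bounds hold without expansion. Hence $|I|\le Cb^{H+\kappa}=Cd$. ∎

### S2 | Proofs of Theorem 1 and Theorem 3(i)

Write $\lambda=h^{2k}$ and $p=p(d)$. Put $\|f\|_\lambda^2=\|f\|_V^2+\lambda\|f\|_{\mathcal H}^2$, and let $\|\cdot\|_*$ be the dual norm. The functions $\bar\varphi_\nu=\varphi_\nu/\|\varphi_\nu\|_\lambda$ form an orthonormal basis for $\|\cdot\|_\lambda$, and Assumption 1 gives

$$\sum_\nu\|\bar\varphi_\nu\|_V^2\le C/h.\tag{S3}$$

The coefficients defining $\tilde X$ and $\tilde Y$ are bounded on the support of $\omega$. For $\|g\|_{\mathcal H}\le1$, Assumption 4, (S1), Hölder's inequality and Lemma 1 yield

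$$ER_i(f;g)=A(f,\beta-g)+B(f,\beta),\qquad ER_i(f;g)^2\le\frac{C\|f\|_V^2}p,\qquad E\|R_i(\cdot\,;g)\|_*^2\le\frac C{ph}.\tag{S4}$$

The last bound follows from the second and (S3).

*Proof of Theorem 1.* Here $d=h^k=\delta_n$ and $(nph)^{-1}\asymp\delta_n^2$. Let $\hat A$ be the sample version of $A$. We have

$$E\{\omega\,x_f(S_1)\,\tilde x_g\}^2\le C\|f\|_V^2\|g\|_V^2/p.$$

By (S3),

$$E\sum_{\nu,\nu'}(\hat A-A)(\bar\varphi_\nu,\bar\varphi_{\nu'})^2\le\frac C{nph^2}\le Ch^{2k-1}\to0.\tag{S5}$$

So, with probability tending to one uniformly over $\mathcal P$,

$$\hat A(f,f)+\lambda\|f\|_{\mathcal H}^2\ge c\|f\|_\lambda^2\qquad\text{for all }f.$$

On this event the matrix in (6) is invertible. Indeed, a null vector $\mathbf c$ gives a solution $\sum c_iZ_i$ of the homogeneous form of (5), and that solution must vanish. Then $\mathbf G\mathbf c=0$, and so $\mathbf c=0$.

Put $e=\hat\beta-\beta$ and $\bar R=n^{-1}\sum_iR_i(\cdot\,;\beta)$. Taking $f=e$ in (5) gives

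$$c\|e\|_\lambda^2\le\bar R(e)-\lambda\langle e,\beta\rangle_{\mathcal H}\le(\|\bar R\|_*+\lambda^{1/2})\|e\|_\lambda.$$

By (S4) and Lemma 1, $E\|\bar R\|_*^2\le Cd^2+C/(nph)\le C\delta_n^2$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3(i).* For both types of null hypothesis,

$$d\|\beta_0\|_V\le C\eta_n,\qquad(nph^{1/2})^{-1}\le C\eta_n^2,\qquad nh^2\to\infty.$$

By (S1) and (S2), $Ex_f(S_1)^2\asymp\|f\|_V^2$. The calculation in (S5), with weight one, shows that $\langle f,f\rangle_n\asymp\|f\|_\lambda^2$ for all $f$, with probability tending to one. Condition on a first half of the sample for which this holds.

Let $\bar g$ and $\Sigma$ be the mean and covariance operator of $g_i$ in the inner product $\langle\cdot,\cdot\rangle_n$. Put $a^2=\langle\bar g,\bar g\rangle_n$ and $n_2=n-n_1$. By (S4), $\|\Sigma\|\le C/p$ and $\operatorname{tr}\Sigma\le C/(ph)$. Hence $EQ_n=a^2$ and

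$$\operatorname{var}Q_n=\frac{4\langle\Sigma\bar g,\bar g\rangle_n}{n_2}+\frac{2\operatorname{tr}(\Sigma^2)}{n_2(n_2-1)}\le C(a^2\eta_n^2+\eta_n^4).$$

Under $H_0$, we have $a\le Cd\|\beta_0\|_V\le C\eta_n$.

Under an alternative, put $g=\beta-\beta_0$. Then $\|g\|_\lambda\le\|g\|_V+2\eta_n$ and

$$ER_i(g;\beta_0)\ge c\|g\|_V^2-Cd\|g\|_V(\|g\|_V+\|\beta_0\|_V).$$

If $d$ is small and $\|g\|_V\ge C_2\eta_n$ with $C_2$ large, it follows that $a\ge c\|g\|_V$. Chebyshev's inequality gives the result, on choosing first $C_1$ and then $C_2$ large. ∎

### S3 | Separating response times from scan times

**Lemma 2.** *In Cases A and B, for all small $d$, there are finitely many functions $e_i$ on $[0,1]$ and $a_i$ on $[0,1]^{M+L}$, and a function $\chi:[0,1]^{M+L}\to[0,1]$, with the following properties.*

*(a) The map $t\mapsto(e_i(t))_i$ has $C^r(\ell^1)$ norm at most $C$. If $r>1$, the $e_i$ are the monomials of degree at most $N$.*

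*(b) $\|a_i\|_{C^\kappa}\le C/d$, and each schedule lies in the supports of at most $C$ of the $a_i$.*

*(c) For all $j$, $l$ and $\mathbf t$, $\sum_ia_i(\mathbf t)e_i(s_j)=0$ and $\sum_ia_i(\mathbf t)e_i(t_l)=\chi(\mathbf t)$.*

*(d) $\operatorname{vol}\{\chi\ne1\}\le Cp(d)$.*

*Proof.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$.

*The case $r\le1$.* Put $b=d^{1/(r+\kappa)}=p(d)$. For $0\le i\le\lceil1/b\rceil$, define

$$e_i(t)=b^r(1-|t/b-i|)_+,\qquad\chi=\prod_{j,l}\Big\{1-\phi\Big(\frac{t_l-s_j}{3b}\Big)\Big\},\qquad a_i=b^{-r}\chi\Big[1-\prod_l\{1-\phi(t_l/b-i)\}\Big].$$

We have $\sum_ie_i=b^r$ and $\sum_i|e_i(t)-e_i(s)|\le2b^r\min(1,|t-s|/b)$, which gives (a). Scaling gives $\|a_i\|_{C^\kappa}\le Cb^{-r-\kappa}$, and at most $5L$ supports overlap. This gives (b).

If $e_i(t_l)\ne0$, the square bracket equals one. If $e_i(s_j)\ne0$ and $\chi\ne0$, then $|t_l/b-i|>2$ for every $l$, and the bracket vanishes. This gives (c). Finally, $\chi=1$ unless some $|t_l-s_j|<6b$, which gives (d).

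*The case $r>1$.* Let $e_i(t)=t^i$ for $0\le i\le N$. For distinct times, let $\sum_ic_i(\mathbf t)t^i$ be the polynomial equal to zero at every $s_j$ and one at every $t_l$.

Consider the complete bipartite graph joining scan times to response times. For an edge $e=(j,l)$, put $\tau_e=t_l-s_j$. For a forest $F$, put $\pi_F=\prod_{e\in F}\tau_e$. We claim that

$$c_i(\mathbf t)=\sum_FP_{iF}(\mathbf t)/\pi_F\tag{S6}$$

for fixed polynomials $P_{iF}$.

By Newton's interpolation formula, it suffices to check this for divided differences of the zero–one data. A divided difference on nodes of a single type is zero or one. If the nodes include $s_j$ and $t_l$, it equals the divided difference without $s_j$, minus that without $t_l$, all divided by $t_l-s_j$. Each step of this recursion discards an endpoint of the edge it uses. The edges used along any branch therefore form a forest, which proves (S6). By continuity, the interpolation identities hold for (S6) whenever all $\tau_e\ne0$.

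Define

$$\chi=\prod_F\prod_{e\in F}\{1-\phi(|\pi_F|\,|\tau_e|^\kappa/d)\},\qquad a_i=\chi c_i,$$

with $a_i=0$ where $\chi=0$. Properties (a) and (c) are immediate.

For (b), let $\tau=\min_e|\tau_e|$, attained at $e_*$. Given a forest $F$, add $e_*$ if it is absent. If this creates a cycle, delete another edge of that cycle. The resulting forest $F'$ contains $e_*$ and has $|\pi_{F'}|\le|\pi_F|$. Hence, on the support of $\chi$,

$$|\pi_F|\,\tau^\kappa\ge d\qquad\text{for every forest }F.$$

In particular this support avoids $\{\tau=0\}$, so $a_i$ is smooth. Each differentiation of $1/\pi_F$ or of a factor of $\chi$ costs at most a factor $C/\tau$. For every multi-index $\mathbf m$ it follows that

$$|\partial^{\mathbf m}a_i|\le C_{\mathbf m}\,d^{-1}\tau^{\kappa-|\mathbf m|}.\tag{S7}$$

This bounds the required sup norms and proves (b) when $\kappa=0$.

For $\kappa>0$, let $|\mathbf m|=\lceil\kappa\rceil-1$ and $y=|\mathbf t-\mathbf t'|$. Note that $\tau$ is 2-Lipschitz. If $y\le\tau(\mathbf t)/4$, then $\tau\ge2y$ along the segment from $\mathbf t$ to $\mathbf t'$. Applying (S7) with one more derivative gives

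$$|\partial^{\mathbf m}a_i(\mathbf t)-\partial^{\mathbf m}a_i(\mathbf t')|\le Cd^{-1}y^{\kappa-|\mathbf m|}.$$

Otherwise $\tau\le6y$ at both points, and (S7) gives the same bound directly. This proves (b).

For (d), observe that $\chi\ne1$ implies $|\pi_F||\tau_e|^\kappa\le2d$ for some $F$ and some $e\in F$. Choose a root in each tree of $F$. Given the roots, the map from the other times in $F$ to $(\tau_e)_{e\in F}$ has Jacobian of modulus one. So, for a uniform schedule, these differences have joint density at most one on $[-1,1]^{|F|}$.

If $\kappa>0$, integrating first over $\tau_e$ bounds the volume by

$$2(2d)^{1/(1+\kappa)}\Big(\int_{-1}^1|z|^{-1/(1+\kappa)}dz\Big)^{|F|-1}\le Cd^{1/q}.$$

If $\kappa=0$, the volume of $\{|\pi_F|\le2d\}$ is at most $Cd\log^{|F|-1}(1/d)$. A forest on $M+L$ vertices has at most $N$ edges, so (d) follows in both cases. ∎

### S4 | Proofs of Theorem 2 and Theorem 3(ii)

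*Step 1: the models.* Let $\beta_0\ne0$ satisfy $\|\beta_0\|_{\mathcal H}<1$. For Theorem 2, any such function will do. Write $f_\nu=V(f,\varphi_\nu)$, and choose $\nu_0$ with $c_0:=(\beta_0)_{\nu_0}\ne0$.

Put $\psi_\nu=\int\Gamma(\cdot,v)\varphi_\nu(v)\,dv$, so that $\int\psi_\nu f=f_\nu$. The functions $\Gamma^{1/2}\varphi_\nu$ are orthonormal in $L^2[0,1]$. Therefore $\sum_\nu\int\psi_\nu^2\le\operatorname{tr}\Gamma<\infty$.

Let $\gamma\in(0,1)$ be a small constant, on which the constants $C$ below do not depend. Set

$$J=\lceil d^{-1/k}\rceil,\qquad\sigma=\gamma^2|c_0|d,$$

and take $d$ small enough that $J\ge\nu_0$. For $\theta\in\{-1,1\}^J\cup\{0\}$, define

$$\beta_\theta=\beta_0+\sigma J^{-1/2}\sum_{j=1}^J\theta_j\varphi_{J+j}.$$

Since $\|\beta_\theta-\beta_0\|_{\mathcal H}\le C\sigma J^k\le C\gamma^2$, these slopes lie in the unit ball for small $\gamma$.

Take the following variables to be mutually independent: standard normal $\epsilon,\xi_1,\xi_2,\dots$; standard logistic $\zeta_i$; and a uniform schedule $\mathbf T$. With the functions of Lemma 2, put

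$$\Delta_\theta=\sigma J^{-1/2}\sum_j\theta_j\xi_{J+j},\qquad W_i=\zeta_i-\frac{\Delta_\theta\,a_i(\mathbf T)}{\gamma c_0},$$

$$X(t,\cdot)=\sum_\nu\xi_\nu\psi_\nu+\gamma\,\psi_{\nu_0}\sum_iW_ie_i(t).$$

Let $P_\theta$ be model (1) with this covariate, slope $\beta_\theta$ and error $\epsilon(t)\equiv\epsilon$.

*Step 2: membership in $\mathcal P$.* Assumption 4 clearly holds. Put $Z=|\Delta_\theta|/(\gamma|c_0|d)$. For $\theta\ne0$ this is $\gamma$ times the modulus of a standard normal variable, and for $\theta=0$ it is zero. Lemma 2(b) gives $\max_i\|W_i\|_8\le C$. Since

$$x_f(t)=\sum_\nu f_\nu\xi_\nu+\gamma f_{\nu_0}\sum_iW_ie_i(t),$$

Lemma 2(a) gives

$$\|x_f\|_{C^r(L^8)}\le(105^{1/8}+C\gamma)\|f\|_V,\qquad\|x_f(t)\|_2\ge(1-C\gamma)\|f\|_V.\tag{S8}$$

Let $\Psi$ be the logarithm of the logistic density. All its derivatives of positive order are bounded. By Bayes' formula, the density of $\mathbf T$ given $(\xi,W)$ is $\rho^*=e^g/\int e^g$, where

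$$g(\mathbf t)=\sum_i\Big[\Psi\Big(W_i+\frac{\Delta_\theta\,a_i(\mathbf t)}{\gamma c_0}\Big)-\Psi(W_i)\Big].$$

The $i$th term vanishes off the support of $a_i$. Lemma 2(b) and the chain rule therefore give $\sup|g|\le CZ$ and $\|g\|_{C^\kappa}\le CZ(1+Z)^{\lceil\kappa\rceil}$. Hence

$$\|\rho^*-1\|_{C^\kappa}\le CZe^{CZ},\qquad1/\rho^*\le e^{CZ}.\tag{S9}$$

The density given $X$ is $\rho=E(\rho^*\mid X)$. By (S9) and Jensen's inequality,

$$\|\rho-1\|_{C^\kappa(L^2)}\le C\gamma,\qquad\sup_{\mathbf t}\|1/\rho(\mathbf t)\|_2\le1+C\gamma.$$

Because $105^{1/8}<1.8$, Assumptions 2–4 hold with constant $1.9$ when $\gamma$ is small. The three restrictions in Theorem 2 hold as well.

*Step 3: reduction to a linear model.* By Lemma 2(c), the observations are

$$X(S_j,\cdot)=\sum_\nu\xi_\nu\psi_\nu+\gamma\psi_{\nu_0}\sum_i\zeta_ie_i(S_j),\qquad Y(T_l)=\sum_\nu(\beta_0)_\nu\xi_\nu+\gamma c_0\sum_i\zeta_ie_i(T_l)+Y^*,$$

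where

$$Y^*=\{1-\chi(\mathbf T)\}\Delta_\theta+\epsilon.\tag{S10}$$

The data are thus a function of $(\xi,\zeta,\mathbf T,Y^*)$, and this function does not involve $\theta$. Neither does the law of $(\xi,\zeta,\mathbf T)$. It suffices to prove the lower bounds when $(\xi,\zeta,\mathbf T,Y^*)$ is observed. By Lemma 2(d),

$$\bar p:=E\{1-\chi(\mathbf T)\}^2\le Cp(d).$$

*Step 4: estimation.* Take $d=\delta_n$. If $\theta,\theta'\in\{-1,1\}^J$ differ in one coordinate, the Kullback–Leibler divergence between the laws of $n$ observations from (S10) is

$$2n\bar p\sigma^2/J\le C\gamma^4\,np(d)\,d^{2+1/k}\le C\gamma^4.$$

For small $\gamma$, Pinsker's inequality bounds their total variation distance by $1/2$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring laws on a $J$-dimensional hypercube are within total variation $v$, every estimator has expected Hamming error at least $J(1-v)/2$ at some vertex. Here that bound is $J/4$. Since the error is at most $J$, it is at least $J/8$ with probability at least $1/7$.

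Apply this to $\hat\theta_j=\operatorname{sign}V(\tilde\beta-\beta_0,\varphi_{J+j})$. Each wrong sign contributes at least $\sigma^2/J$ to $\|\tilde\beta-\beta_\theta\|_V^2$. So, for some $\theta$,

$$P_\theta\big(\|\tilde\beta-\beta_\theta\|_V\ge\sigma/\sqrt8\big)\ge1/7.$$

This proves Theorem 2.

*Step 5: testing.* Take $d=\eta_n$. We use the second moment method (Ingster & Suslina, 2003). Let $\mathcal L$ be the likelihood ratio of the uniform mixture over $\theta\in\{-1,1\}^J$ with respect to $\theta=0$. Integrating out $Y^*$ gives

$$E_0\mathcal L^2=E_{\theta,\theta'}\big[E\exp\{(1-\chi)^2\Delta_\theta\Delta_{\theta'}\}\big]^n,$$

where $\theta$ and $\theta'$ are independent and uniform.

For standard normal variables $G,G'$ that are jointly normal with correlation $y$, and for small $v\ge0$,

$$Ee^{vGG'}=\{(1-vy)^2-v^2\}^{-1/2}\le1+vy+Cv^2.$$

Use this with $v=(1-\chi)^2\sigma^2$ and $y=J^{-1}\sum_j\theta_j\theta_j'$. Since $\cosh z\le e^{z^2/2}$,

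$$E_0\mathcal L^2\le E_{\theta,\theta'}\exp(n\bar p\sigma^2y+Cn\bar p\sigma^4)\le\exp\Big\{\frac{(n\bar p\sigma^2)^2}{2J}+Cn\bar p\sigma^4\Big\}.$$

The definition of $\eta_n$ gives $n\bar p\sigma^2\le C\gamma^4J^{1/2}$, and $J^{1/2}\sigma^2\to0$. Hence $E_0\mathcal L^2\le\exp\{C\gamma^8+o(1)\}$.

Each alternative has $\|\beta_\theta-\beta_0\|_V=\sigma$. The risk of any test at separation $\sigma$ is therefore at least $1-\frac12(E_0\mathcal L^2-1)^{1/2}$. This exceeds $1-\alpha/2$ for small $\gamma$ and large $n$.

If $\beta_0=0$, take $X(t,\cdot)=\sum_\nu\xi_\nu\psi_\nu$, $\sigma=\gamma^2d$ and $d=n^{-2k/(4k+1)}$. Then (S10) holds with $\chi=0$, and the same calculation applies with $\bar p=1$. ∎

### S5 | Proof of Theorem 4

Apply Lemma 2 with one more scan time $s_0$, and then fix $s_0=0$. Properties (a)–(c) are unaffected. Property (d) also holds on this slice. For $r\le1$ this is immediate, and for $r>1$ we root the tree containing $s_0$ at $s_0$. In Case A, $p(d)$ does not depend on the number of scans. Section S4 therefore gives the same lower bounds with the baseline scan observed.

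It remains to make the visit density a function of that scan. Fix $n$ and $\theta$. The density $\rho^*$ depends only on the finite-dimensional vector $\Xi=(\xi_1,\dots,\xi_{2J},W)$.

Draw a table of $n'$ independent copies $\Xi^1,\dots,\Xi^{n'}$ from the law of $\Xi$ under $P_\theta$. Partition $\mathbb R$ into $n'$ intervals of equal standard normal probability. Given the table, define a new model as follows.

1. Draw $\epsilon$ and $\xi_\nu$, $\nu>2J$, as before.
2. Set $\Xi=\Xi^j$ if $\xi_{2J+1}$ lies in the $j$th interval.
3. Draw $\mathbf T$ from the corresponding $\rho^*$, and form $X$ and $Y$ as before.

Since $\xi_{2J+1}=\int X(0,u)\varphi_{2J+1}(u)\,du$, the density of $\mathbf T$ given $X$ is now a function of the baseline scan.

Let $n'\to\infty$ with $n$ fixed. Each joint moment of $(\Xi,\xi_{2J+1})$ in the new model is a function of the table. Its mean is the corresponding moment under $P_\theta$, and its variance is $O(1/n')$. The same is true of the second moments of the two bounds in (S9).

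The second and eighth moments of $\sum_\nu f_\nu\xi_\nu$ involve only finitely many of these joint moments. They therefore converge in probability, uniformly over $\|f\|_V=1$. Consequently the bounds of Step 2 hold up to $o_P(1)$. Since $1.9<\Lambda$, the new model belongs to $\mathcal P$ with probability tending to one.

If the $n$ subjects fall in distinct intervals, their table entries are independent copies of $\Xi$. Averaged over the table, the law of the sample is thus within total variation $n^2/n'$ of $P_\theta^{\otimes n}$. Conditioning on the event that the new model lies in $\mathcal P$ changes this average by $o(1)$.

Each $P_\theta^{\otimes n}$ is therefore a limit, in total variation, of mixtures of models in the restricted class that all have slope $\beta_\theta$. The error probability of any procedure under $P_\theta$ is at most its supremum over those models. The bounds of Steps 4 and 5 now give the theorem. ∎
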